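\documentclass[conference,a4paper]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{Coded Distributed Computing with Unequal Reduce Shares: The Exact Trade-off When Each File Is Mapped at Most $r$ Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Woolsey, Chen and Ji observed that the optimal trade-off of coded distributed computing (CDC) can be beaten when nodes are assigned different numbers of reduce functions. We ask what takes its place. Let $K$ nodes be assigned disjoint fractions $q_1\ge\dots\ge q_K>0$ of the functions, and let each file be mapped by at most $r$ nodes, with no storage limit on individual nodes. In the standard model with independent intermediate values, we prove that the minimum communication load over all file assignments and Shuffle phases is
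\[
e_r(q_2,\dots,q_K)\,/\,e_{r-1}(q_2,\dots,q_K),
\]
where $e_j$ is the $j$-th elementary symmetric polynomial. If only the average number of copies per file is counted, we determine the computation load needed for a given communication load to within less than one. Mapping files unevenly can improve on the formula above, but it saves less than one copy of the library, and this constant is the best possible.
\end{abstract}

\section{Introduction}

In a MapReduce computation, $K$ nodes evaluate $Q$ functions of $N$ files. Each node maps some of the files to intermediate values, the nodes exchange these values in a Shuffle phase, and each node reduces the values belonging to its own functions. Coded distributed computing (CDC) \cite{li} maps each file several times so that one transmission can serve several nodes. If every node has $Q/K$ functions and every file is mapped $r$ times, the minimum communication load is
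\begin{equation}\label{eq:L1}
L_1=\frac1r\left(1-\frac rK\right).
\end{equation}

Woolsey, Chen and Ji \cite{wcj,wcj2} allowed the number of functions to vary from node to node, and found networks whose load is below (\ref{eq:L1}). They examined optimality at two extremes. When both the file and the function assignment are free, the load is zero, since all functions can go to nodes that hold the whole library. When both are fixed to their hypercuboid design, their Shuffle phase is within a factor $2r/(r-1)$ of optimal. The question that corresponds to (\ref{eq:L1}) lies between these extremes: \emph{for a prescribed unequal function assignment, what is the least load over all file assignments?}

Other work on heterogeneous CDC mostly fixes the storage of each node, or the whole file assignment. Three nodes with equal function assignments are solved in \cite{kiamari}. Xu and Tao \cite{xutao} give a scheme for arbitrary storage and function assignments. It is within a factor $16+70e$ of optimal when functions are assigned in proportion to storage. Wang and Wu \cite{wangwu} fix both assignments and give sufficient conditions for the counting bound of \cite{li,yu} to be tight. Recent work on changing sets of nodes \cite{dynamic} proves constant-factor optimality among one-shot schemes. We are not aware of an exact counterpart of (\ref{eq:L1}) for general function assignments.

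\textit{Contributions}: We find this counterpart for networks in which each file is mapped by at most $r$ nodes and individual storage is not limited (Theorem~\ref{thm:exact}). The converse holds for arbitrary, possibly nonlinear, Shuffle codes. For $r<K$, every unequal function assignment has an optimal load strictly below (\ref{eq:L1}). We then allow different files to have different numbers of copies. A second converse determines the required average computation load to within less than one, and also constrains how storage is divided among the nodes (Theorem~\ref{thm:general}). It shows that the hypercuboid design, for its own function assignment and computation load, is within a factor $(r/(r-1))^2$ of optimal over \emph{all} file assignments. Finally, the largest saving obtainable from uneven mapping is, as a supremum, exactly one copy of the library (Theorem~\ref{thm:saving}).

The main new ingredients are the two converses. The schemes of Section~\ref{sec:scheme} adapt known ideas. Their multicasts are those of \cite{man,mandec}, and nodes that only transmit were used in \cite{yu}. Batch sizes of product form, and the resulting ratios of symmetric polynomials, appear in the caching scheme of Saeedi Bidokhti, Wigger and Yener for degraded broadcast channels \cite{swy}. The same product distribution solves a search game of Lidbetter \cite{lidbetter}. That game is equivalent to minimizing the best permutation bound \cite[Theorem 3]{wcj} over assignments with $r$ copies per file. The permutation bound ignores which nodes can form a transmission, and it is not tight here. Our first converse is a weighted version of the induction over node sets in \cite{li}. Our second uses Fujishige's lexicographically optimal base \cite{fujishige}.

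\paragraph*{Notation Convention}
We write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$. For a set of nodes $\cS$,
\[
e_j(\cS)=\sum_{\cU\subseteq\cS,\ |\cU|=j}\ \prod_{k\in\cU}q_k,
\]
so that $e_0=1$, and $e_j=0$ for $j<0$ or $j>|\cS|$. We use the identities
\begin{align}
e_j(\cS)&=e_j(\cS\setminus k)+q_k\,e_{j-1}(\cS\setminus k),\quad k\in\cS,\label{eq:id1}\\
\sum_{k\in\cS}e_j(\cS\setminus k)&=(|\cS|-j)\,e_j(\cS).\label{eq:id2}
\end{align}
Newton's inequalities \cite{hlp} state that $E_j=e_j(\cS)/\binom{|\cS|}{j}$ satisfies $E_j^2\ge E_{j-1}E_{j+1}$ for $0<j<|\cS|$. In particular, $e_j^2\ge e_{j-1}e_{j+1}$ for every $j$.

\section{Network Model and Problem Formulation}

We use the model of \cite{li,wcj} with $K\ge2$ nodes. Function $i\in[Q]$ and file $n\in[N]$ give an intermediate value $v_{i,n}$. These values are independent and uniform on $\{0,1\}^T$.

The functions are partitioned into nonempty sets $\cW_1,\dots,\cW_K$, and node $k$ reduces those in $\cW_k$. Its \emph{share} is $q_k=|\cW_k|/Q$. We label the nodes so that
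\[
q_1\ge q_2\ge\dots\ge q_K>0,
\]
and put $\cJ=\{2,\dots,K\}$.

Node $k$ is assigned a set of files $\cM_k\subseteq[N]$ and computes $v_{i,n}$ for all $i\in[Q]$ and $n\in\cM_k$. The set $\cT_n=\{k:n\in\cM_k\}$ of nodes that map file $n$ is nonempty. The storage fraction of node $k$ is $\mu_k=|\cM_k|/N$, and the \emph{average computation load} is
\[
\bar r=\sum_{k=1}^K\mu_k=\frac1N\sum_{n=1}^N|\cT_n|.
\]

In the Shuffle phase, node $k$ broadcasts a fixed-length message $X_k$, which may be any function of the values it computed. From these values and $X=(X_1,\dots,X_K)$, it must recover $v_{i,n}$ without error for all $i\in\cW_k$ and $n\in[N]$. The \emph{communication load} $L$ is the total number of bits sent, divided by $QNT$.

The function assignment is given. A \emph{design} consists of $N$, $T$, a file assignment and a Shuffle phase. For $r\in[K]$, let $L^*(r)$ be the infimum of $L$ over designs with $|\cT_n|\le r$ for all $n$.

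\section{An Example}

Take $K=4$, $Q=7$ and $r=2$, with $3$, $2$, $1$ and $1$ functions at the four nodes. Under the symmetric file assignment of \cite{li}, every node lacks half of the files, and the counting bound of \cite{li,yu} gives $L\ge 7/28$. If instead the whole library goes to nodes $1$ and $2$, then nodes $3$ and $4$ have no side information and the best load is $8/28$.

\begin{table}[t]
\centering
\caption{An optimal design for $K=4$, $r=2$, $Q=7$, $N=4$}
\label{tab:example}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c||c|c|c|c|}
\hline
Node & $1$ & $2$ & $3$ & $4$\\ \hline
Files & $1,2,3,4$ & $1,2$ & $3$ & $4$\\ \hline
Functions & $1,2,3$ & $4,5$ & $6$ & $7$\\ \hline
 & $v_{4,3}\oplus v_{6,1}$,\quad $v_{5,3}\oplus v_{6,2}$ & & &\\
Shuffle & $v_{4,4}\oplus v_{7,1}$,\quad $v_{5,4}\oplus v_{7,2}$ & & &\\
 & $v_{6,4}\oplus v_{7,3}$ & & &\\ \hline
\end{tabular}
\end{table}

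Table~\ref{tab:example} does better. Node $1$ maps every file. The second copy of the library is divided among the other nodes in proportion to their shares. Node $2$ needs two values from the one file of node $3$, and node $3$ needs one value from each of the two files of node $2$. These requests pair up with nothing left over, as do those of the pairs $\{2,4\}$ and $\{3,4\}$. Five transmissions suffice, so
\[
L=\frac5{28}=\frac{q_2q_3+q_2q_4+q_3q_4}{q_2+q_3+q_4}.
\]
Theorem~\ref{thm:exact} shows that this is optimal among designs with at most two copies of each file.

\section{General Achievable Scheme}\label{sec:scheme}

Let $\pi$ be a rational probability distribution on the subsets of $\cJ$. Choose $N$ so that the files can be split into batches $\cB_\cS$ of size $\pi(\cS)N$, one for each $\cS\subseteq\cJ$.

\begin{itemize}
\item \textbf{Map Phase:} Batch $\cB_\cS$ is mapped by node $1$ and by the nodes of $\cS$.
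\item \textbf{Shuffle Phase:} For $k\in\cU\subseteq\cJ$, let $\mathcal V_\cU^k$ be the concatenation of the $v_{i,n}$ with $i\in\cW_k$ and $n\in\cB_{\cU\setminus k}$. For each nonempty $\cU\subseteq\cJ$, node $1$ sends
\begin{equation}\label{eq:xor}
\bigoplus_{k\in\cU}\mathcal V_\cU^k.
\end{equation}
\item \textbf{Reduce Phase:} Node $k\in\cU$ has computed every term of (\ref{eq:xor}) except $\mathcal V_\cU^k$, so it recovers that term. Every batch it lacks has the form $\cB_{\cU\setminus k}$. It can therefore reduce its functions.
\end{itemize}

We use two distributions. For $r\in[K]$, the \emph{regular design} has
\begin{equation}\label{eq:regular}
\pi(\cS)=\frac{\prod_{k\in\cS}q_k}{e_{r-1}(\cJ)}\quad\text{if }|\cS|=r-1,
\end{equation}
and $\pi(\cS)=0$ otherwise. Next, define
\begin{equation}\label{eq:theta}
\theta_k(x)=\frac{q_k}{q_k+x},\qquad x\ge0.
\end{equation}
For a rational target load $\ell>0$, the \emph{independent design}, modeled on decentralized placement \cite{mandec,xutao}, has
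\begin{equation}\label{eq:indep}
\pi(\cS)=\prod_{k\in\cS}\theta_k(\ell)\prod_{k\in\cJ\setminus\cS}\bigl(1-\theta_k(\ell)\bigr).
\end{equation}
The next section verifies that in both cases the terms of (\ref{eq:xor}) have equal lengths.

\section{Achievable Computation and Communication Load}

\begin{theorem}\label{thm:ach}
The regular design maps every file exactly $r$ times and has communication load
\begin{equation}\label{eq:Lc}
L_{\rm c}(r)=\frac{e_r(\cJ)}{e_{r-1}(\cJ)}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Each nonempty batch is mapped by node $1$ and $r-1$ other nodes. The length of $\mathcal V_\cU^k$, divided by $QNT$, is $q_k\pi(\cU\setminus k)$. This is zero unless $|\cU|=r$. In that case it equals $\prod_{j\in\cU}q_j/e_{r-1}(\cJ)$ for every $k\in\cU$. Summing over $\cU$ gives (\ref{eq:Lc}).
\end{IEEEproof}

\begin{theorem}\label{thm:indep}
For rational $\ell>0$, the independent design has $\mu_1=1$, $\mu_k=\theta_k(\ell)$ for $k\in\cJ$, and communication load less than $\ell$.
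\end{theorem}

\begin{IEEEproof}
The storage fractions are the marginals of (\ref{eq:indep}). Since $(1-\theta_k(\ell))/\theta_k(\ell)=\ell/q_k$, we have $q_k\pi(\cU\setminus k)=\ell\,\pi(\cU)$ for every $k\in\cU$. The load is therefore $\ell(1-\pi(\emptyset))<\ell$.
\end{IEEEproof}

\section{Comparison to Existing CDC Schemes and Bounds}\label{sec:compare}

Let $r<K$. Newton's inequalities for $\cJ$ give $E_r/E_{r-1}\le E_1$, that is,
\begin{equation}
L_{\rm c}(r)\le\frac{K-r}{r}\cdot\frac{1-q_1}{K-1}=\frac{1-q_1}{1-1/K}\,L_1.
\end{equation}
For equal shares, $L_{\rm c}(r)=L_1$. Any other assignment has $q_1>1/K$ and hence $L_{\rm c}(r)<L_1$. The advantage that \cite{wcj} found for particular networks is thus available to every unequal assignment, once the files may be placed freely.

The hypercuboid design \cite{wcj} has $P$ classes of nodes. Class $p$ has $r_pm_p$ nodes, where $m_p\ge2$, and each of them maps a fraction $1/m_p$ of the files. Every file is mapped $r=\sum_pr_p\ge2$ times. With $\Omega=\sum_pr_pm_p/(m_p-1)$, the share of a node $k$ in class $p$ and the load of the design are
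\begin{equation}\label{eq:hyper}
q_k=\frac1{(m_p-1)\Omega},\qquad L_{\rm h}=\frac r{(r-1)\Omega}.
\end{equation}
Table~\ref{tab:compare} evaluates the two examples of \cite{wcj}. The comparison is at equal $r$. The hypercuboid design also keeps each node's storage at or below half of the library, which ours does not.

\begin{table}[t]
\centering
\caption{Loads for the two function assignments in \cite{wcj}}
\label{tab:compare}
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|c|c||c|c|c|}
\hline
Functions per node & $r$ & $L_{\rm h}$ & $L_1$ & $L_{\rm c}(r)$\\ \hline
$2$ at four nodes, $1$ at three & $3$ & $0.273$ & $0.190$ & $0.174$\\ \hline
$7$ at eight nodes, $1$ at sixteen & $6$ & $0.117$ & $0.125$ & $0.093$\\ \hline
\end{tabular}
\end{table}

The optimality of $L_1$ follows from the counting bound \cite{li,yu}, which in our notation reads
\[
L\ge\frac1N\sum_{n=1}^N\frac1{|\cT_n|}\sum_{k\notin\cT_n}q_k.
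\]
Its minimum over file assignments with $|\cT_n|\le r$ is $(q_{r+1}+\dots+q_K)/r$. If $q_1=\dots=q_r$ and the remaining shares tend to zero, then $L_{\rm c}(r)$ is asymptotic to $q_{r+1}+\dots+q_K$. The argument that settles equal shares can therefore fall short by a factor approaching $r$.

\section{Optimality}

Our main result is that the regular design cannot be improved when each file has at most $r$ copies.

\begin{theorem}\label{thm:exact}
For all shares $q_1\ge\dots\ge q_K>0$ and every $r\in[K]$, the minimum communication load over designs that map each file at most $r$ times is
\begin{equation}\label{eq:main}
L^*(r)=\frac{e_r(\cJ)}{e_{r-1}(\cJ)}.
\end{equation}
If $q_1>q_2$ and $r<K$, then in every such design with load $L^*(r)$, node $1$ maps all files and the batch sizes are given by (\ref{eq:regular}).
\end{theorem}

The proof is in Appendix~\ref{app:exact}. We next remove all restrictions on the file assignment. Define
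\begin{equation}\label{eq:G}
G(x)=\theta_K(x)+\sum_{k=2}^K\theta_k(x),
\end{equation}
in which the smallest share is counted twice and the largest is omitted. The function $G$ is convex and strictly decreasing.

\begin{theorem}\label{thm:general}
Every design with communication load at most $\ell$ satisfies
\begin{equation}\label{eq:total}
\bar r\ge G(\ell)
\end{equation}
and
\begin{equation}\label{eq:nodes}
\sum_{k=1}^K\bigl(\theta_k(\ell)-\mu_k\bigr)^+\le1-\theta_K(\ell)<1.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:general}. For equal shares, (\ref{eq:total}) is $\ell\ge(1-\bar r/K)/\bar r$, which recovers (\ref{eq:L1}). The independent design has $\bar r=G(\ell)+1-\theta_K(\ell)$. So for every rational $\ell>0$, the infimum of $\bar r$ over designs with load at most $\ell$ lies in $[G(\ell),G(\ell)+1)$.

\begin{remark}
The equation $\mu_k=\theta_k(\ell)$ says that $q_k=\ell\mu_k/(1-\mu_k)$. For $\mu_k=1/m_p$, this is the rule $q_k\propto1/(m_p-1)$ that \cite{wcj} introduced to balance multicast groups. Theorem~\ref{thm:general} shows that efficient designs must follow this rule approximately. Suppose a design has load at most $\ell$ and $\bar r\le1+\sum_k\theta_k(\ell)$, as the independent design does. Since $|z|=z+2(-z)^+$, inequality (\ref{eq:nodes}) gives $\sum_k|\mu_k-\theta_k(\ell)|<3$, however many nodes there are.
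\end{remark}

\begin{corollary}
For the shares in (\ref{eq:hyper}), every design with $\bar r\le r$ has $L>(1-1/r)^2L_{\rm h}$.
\end{corollary}

\begin{IEEEproof}
Put $c=r/(r-1)$ and $\ell=1/(c\Omega)=(1-1/r)^2L_{\rm h}$. For a node $k$ in class $p$,
\[
\theta_k(\ell)=\frac c{c+m_p-1}\ge\frac{2c}{c+1}\cdot\frac1{m_p},
\]
because $(c-1)(m_p-2)\ge0$. The numbers $1/m_p$ sum to $r$ over all nodes, and node $1$ contributes at most $1/2$. Hence $G(\ell)>\frac{2c}{c+1}(r-\frac12)=r$. By (\ref{eq:total}), a load of at most $\ell$ is impossible.
\end{IEEEproof}

For equal shares and integer $r$, nothing is gained by relaxing $|\cT_n|\le r$ to $\bar r\le r$. For unequal shares there can be a gain, and the last theorem determines how large it can be.

\begin{theorem}\label{thm:saving}
(a) For every integer $1\le r<K$, a design with $L\le L^*(r)$ has
\begin{equation}\label{eq:saving}
\bar r\ge r-\frac{\sqrt{q_2}-\sqrt{q_K}}{\sqrt{q_2}+\sqrt{q_K}}>r-1.
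\end{equation}
(b) For every $\epsilon>0$ there are a number of nodes $K$, a function assignment, an integer $r<K$ and a design with $L<L^*(r)$ and $\bar r<r-1+\epsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:saving}.

\section{Conclusion}

When each file is mapped at most $r$ times and individual storage is unrestricted, the trade-off of \cite{li} extends to all function assignments as a ratio of consecutive elementary symmetric polynomials. For arbitrary file assignments, the fractions $q_k/(q_k+L)$ determine the required computation load to within less than one. Two exact problems remain open: the trade-off under a constraint on the average computation load alone, where Theorem~\ref{thm:saving} shows that (\ref{eq:main}) can be beaten, and the trade-off under separate storage limits at the nodes.

\appendices

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

In this appendix and the next, entropy is measured in units of $QT$ bits. The blocks $V_{k,n}=(v_{i,n})_{i\in\cW_k}$ are independent, $H(V_{k,n})=q_k$, and $H(X)\le NL$.

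Achievability is Theorem~\ref{thm:ach}. For the converse, fix a design with $|\cT_n|\le r$ for all $n$. For $\cA\subseteq[K]$, let $N_\cA$ be the number of files with $\cT_n\subseteq\cA$. Let $Y_\cA$ consist of all blocks $V_{j,n}$ except those with both $j\in\cA$ and $\cT_n\subseteq\cA$. Put
\[
f(\cA)=H(X\mid Y_\cA),\qquad g_k(\cA)=H(X_k\mid Y_\cA).
\]
Everything computed by a node outside $\cA$ is contained in $Y_\cA$. Therefore
\begin{equation}\label{eq:senders}
\sum_{k\in\cA}g_k(\cA)\ge f(\cA).
\end{equation}

\begin{lemma}\label{lem:step}
For every $k\in\cA$,
\[
f(\cA)\ge g_k(\cA)+q_kN_{\cA\setminus k}+f(\cA\setminus k).
\]
\end{lemma}

\begin{IEEEproof}
Let $F_k$ be the blocks computed by node $k$, and let $R_k=(V_{k,n})_{n\in[N]}$. The message $X_k$ is a function of $F_k$, and $R_k$ is a function of $(X,F_k)$. Thus
\begin{align*}
f(\cA)-g_k(\cA)&=H(X\mid X_k,Y_\cA)\\
&\ge H(X\mid F_k,Y_\cA)\\
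&=H(R_k\mid F_k,Y_\cA)+H(X\mid R_k,F_k,Y_\cA).
\end{align*}
The blocks of $R_k$ that are missing from $(F_k,Y_\cA)$ are those with $\cT_n\subseteq\cA\setminus k$. So the first term is $q_kN_{\cA\setminus k}$. The collection $(R_k,F_k,Y_\cA)$ contains the same blocks as $Y_{\cA\setminus k}$. So the second term is $f(\cA\setminus k)$.
\end{IEEEproof}

For $|\cA|\ge r$, let $\cA^\circ$ be $\cA$ without its smallest index, and define
\[
\Phi(\cA)=\frac{e_r(\cA^\circ)}{e_{r-1}(\cA^\circ)}.
\]
We prove by induction on $|\cA|$ that
\begin{equation}\label{eq:claim}
f(\cA)\ge\Phi(\cA)N_\cA.
\end{equation}
For $\cA=[K]$ this gives $NL\ge H(X)\ge NL_{\rm c}(r)$, as required.

If $|\cA|=r$, then $\Phi(\cA)=0$ and (\ref{eq:claim}) holds. Suppose $|\cA|>r$, and give each $k\in\cA$ the weight
\[
\lambda_k=\frac1{q_k+\Phi(\cA\setminus k)}.
\]
Lemma~\ref{lem:step} and the induction hypothesis give
\begin{equation}\label{eq:weighted}
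\lambda_kf(\cA)\ge\lambda_kg_k(\cA)+N_{\cA\setminus k}.
\end{equation}

Let $a<b$ be the two smallest indices in $\cA$. For $k\in\cA^\circ$ we have $(\cA\setminus k)^\circ=\cA^\circ\setminus k$. By (\ref{eq:id1}) and (\ref{eq:id2}),
\begin{equation}\label{eq:lambda}
\lambda_k=\frac{e_{r-1}(\cA^\circ\setminus k)}{e_r(\cA^\circ)},\qquad
\sum_{k\in\cA^\circ}\lambda_k=\frac{|\cA|-r}{\Phi(\cA)}.
\end{equation}

Node $a$ has the smallest weight. Indeed, for $k\in\cA^\circ\setminus b$, the set $\cA^\circ\setminus k$ arises from $\cA^\circ\setminus b$ by replacing $k$ with $b$. Since $q_b\ge q_k$, (\ref{eq:lambda}) gives $\lambda_k\ge\lambda_b$. Also $(\cA\setminus a)^\circ=(\cA\setminus b)^\circ$, so $\Phi(\cA\setminus a)=\Phi(\cA\setminus b)$. Since $q_a\ge q_b$, we get $\lambda_b\ge\lambda_a$. Together with (\ref{eq:senders}), this yields
\begin{equation}\label{eq:sumg}
\sum_{k\in\cA}\lambda_kg_k(\cA)\ge\lambda_a\sum_{k\in\cA}g_k(\cA)\ge\lambda_af(\cA).
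\end{equation}

A file with $\cT_n\subseteq\cA$ is counted in $N_{\cA\setminus k}$ for exactly $|\cA|-|\cT_n|$ nodes $k\in\cA$. Hence
\begin{equation}\label{eq:sumN}
\sum_{k\in\cA}N_{\cA\setminus k}\ge(|\cA|-r)N_\cA.
\end{equation}
Now sum (\ref{eq:weighted}) over $k\in\cA$ and apply (\ref{eq:sumg}) and (\ref{eq:sumN}). The term $\lambda_af(\cA)$ cancels, and (\ref{eq:lambda}) leaves
\[
\frac{|\cA|-r}{\Phi(\cA)}\,f(\cA)\ge(|\cA|-r)N_\cA.
\]
This proves (\ref{eq:claim}) and therefore (\ref{eq:main}).

For the last assertion, let $q_1>q_2$, $r<K$ and $L=L^*(r)$. Then (\ref{eq:claim}) is an equality for $\cA=[K]$. So is (\ref{eq:sumN}), which means that every file has exactly $r$ copies.

Consider any $\cA\ni1$ with $|\cA|>r$ for which (\ref{eq:claim}) is an equality. All inequalities used in its induction step are then equalities, including (\ref{eq:claim}) for each $\cA\setminus k$. For $k\in\cA^\circ$ we now have $\lambda_k>\lambda_1$, so (\ref{eq:sumg}) forces $g_k(\cA)=0$. Equality in (\ref{eq:weighted}) gives $N_{\cA\setminus k}=\lambda_k\Phi(\cA)N_\cA$, or
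\[
\frac{N_{\cA\setminus k}}{e_{r-1}(\cA^\circ\setminus k)}=\frac{N_\cA}{e_{r-1}(\cA^\circ)}.
\]
Starting from $[K]$ and removing nodes of $\cJ$ one at a time, we obtain $N_{\{1\}\cup\cS}=\pi(\cS)N$ for every $\cS\subseteq\cJ$ of size $r-1$, with $\pi$ as in (\ref{eq:regular}). These batches are disjoint and account for all $N$ files. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

We divide $H(X)$ among the files as evenly as the code permits. We then apply the decoding requirement to the files whose portion lies below a threshold, and integrate over the threshold.

Let $\cE=[K]\times[N]$. For $\cU\subseteq\cE$, let $V_\cU$ be the corresponding blocks, and put
\[
\delta(\cU)=I(V_\cU;X)=H(V_\cU)-H(V_\cU\mid X).
\]
The term $H(V_\cU)$ is additive in $\cU$ and $H(V_\cU\mid X)$ is submodular. So $\delta$ is supermodular, with $\delta(\emptyset)=0$ and $\delta(\cE)=H(X)$. For $y\in\mathbb R^\cE$, write $y(\cU)$ for the sum of its entries over $\cU$, and let $x_n=\sum_ky_{k,n}$.

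The following is a form of Fujishige's lexicographically optimal base \cite{fujishige}. We include the proof.

\begin{lemma}\label{lem:base}
There is a nonnegative $y\in\mathbb R^\cE$ with $y(\cU)\ge\delta(\cU)$ for all $\cU\subseteq\cE$, such that equality holds for $\cE$ and for every set
\[
\cC_t=[K]\times\{n:x_n>t\},\qquad t\ge0.
\]
\end{lemma}

\begin{IEEEproof}
Let $\mathcal P$ be the set of $y$ with $y(\cE)=\delta(\cE)$ and $y(\cU)\ge\delta(\cU)$ for all $\cU$. Order $\cE$ arbitrarily and set $y_z=H(V_z)-H(V_z\mid X,V_{<z})$ for $z\in\cE$. This vector is in $\mathcal P$, by the chain rule and because conditioning reduces entropy. The singleton constraints make every vector in $\mathcal P$ nonnegative, so $\mathcal P$ is compact. Choose $y\in\mathcal P$ to minimize $\sum_nx_n^2$.

Call $\cU$ tight if $y(\cU)=\delta(\cU)$. If $\cU$ and $\cU'$ are tight, then
\begin{align*}
y(\cU\cup\cU')+y(\cU\cap\cU')&=\delta(\cU)+\delta(\cU')\\
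&\le\delta(\cU\cup\cU')+\delta(\cU\cap\cU'),
\end{align*}
so their union and intersection are tight.

The sets $\emptyset$ and $\cE$ are tight, so assume that $\cC_t$ is neither. Take $z=(k,n)\in\cC_t$ and $z'=(k',n')\notin\cC_t$. Some tight set $\cU_{z,z'}$ contains $z$ but not $z'$. Otherwise we could move a small amount from $y_z$ to $y_{z'}$ without leaving $\mathcal P$, and since $x_n>x_{n'}$, this would decrease $\sum_nx_n^2$. It follows that
\[
\cC_t=\bigcup_{z\in\cC_t}\ \bigcap_{z'\notin\cC_t}\cU_{z,z'}
\]
is tight.
\end{IEEEproof}

Fix this $y$. Let $\cN_t=\{n:x_n\le t\}$ and $h_k(t)=H(X_k\mid V_{\cC_t})$. Since $\cE$ and $\cC_t$ are tight,
\begin{equation}\label{eq:h}
\sum_{k=1}^Kh_k(t)\ge H(X\mid V_{\cC_t})=\delta(\cE)-\delta(\cC_t)=\sum_{n\in\cN_t}x_n.
\end{equation}

For a node $k$, define
\[
\cF=[K]\times(\cN_t\cap\cM_k),\qquad \cD=\{k\}\times(\cN_t\setminus\cM_k).
\]
The sets $\cC_t$, $\cF$ and $\cD$ are disjoint, and $V_{\cC_t\cup\cF}$ contains everything that node $k$ computes. Thus it determines $X_k$, and together with $X$ it determines $V_\cD$. Consequently,
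\begin{align*}
y(\cF)+y(\cD)&\ge\delta(\cC_t\cup\cF\cup\cD)-\delta(\cC_t)\\
&=I(V_\cF;X\mid V_{\cC_t})+I(V_\cD;X\mid V_{\cC_t\cup\cF})\\
&\ge h_k(t)+q_k|\cN_t\setminus\cM_k|.
\end{align*}
Add $q_k|\cN_t\cap\cM_k|$ to both sides and use $y(\cD)\le\sum_{n\in\cN_t}y_{k,n}$. This gives
\[
\sum_{n\in\cN_t\cap\cM_k}(q_k+x_n)\ge h_k(t)+\sum_{n\in\cN_t}(q_k-y_{k,n}).
\]
Multiply by $(q_k+t)^{-2}$ and integrate over $t\ge0$. File $n$ belongs to $\cN_t$ exactly when $t\ge x_n$, so it receives the weight $1/(q_k+x_n)$. We obtain
\begin{equation}\label{eq:key}
|\cM_k|\ge\int_0^\infty\!\frac{h_k(t)\,dt}{(q_k+t)^2}+\sum_{n=1}^N\left(\theta_k(x_n)-\frac{y_{k,n}}{q_k+x_n}\right).
\end{equation}

Since $q_k\ge q_K$, every $\cS\subseteq[K]$ satisfies
\begin{equation}\label{eq:ybound}
\sum_{k\in\cS}\frac{y_{k,n}}{q_k+x_n}\le\frac{x_n}{q_K+x_n}=1-\theta_K(x_n).
\end{equation}
Since $q_k\le q_1$, inequality (\ref{eq:h}) gives
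\begin{equation}\label{eq:hbound}
\sum_{k=1}^K\int_0^\infty\!\frac{h_k(t)\,dt}{(q_k+t)^2}\ge\sum_{n=1}^N\bigl(1-\theta_1(x_n)\bigr).
\end{equation}
Summing (\ref{eq:key}) over all nodes and applying these two bounds yields $N\bar r\ge\sum_nG(x_n)$. The mean of the $x_n$ is $H(X)/N\le\ell$. As $G$ is convex and decreasing, Jensen's inequality proves (\ref{eq:total}).

Finally, sum (\ref{eq:key}) over $k\in\cS$, discard the nonnegative integrals, and apply (\ref{eq:ybound}) and Jensen's inequality. The result is
\[
\sum_{k\in\cS}\mu_k\ge\sum_{k\in\cS}\theta_k(\ell)+\theta_K(\ell)-1.
\]
Taking $\cS=\{k:\mu_k<\theta_k(\ell)\}$ proves (\ref{eq:nodes}). \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:saving}}\label{app:saving}

\textit{Part (a).} The calculation is a version of Darroch's relation between the mean and the mode of a sum of independent Bernoulli variables \cite{darroch}. Put $\ell=L^*(r)>0$. For $k\in\cJ$ and $j\in\{r-1,r\}$, let
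\[
\beta_k^{(j)}=\frac{q_ke_{j-1}(\cJ\setminus k)}{e_j(\cJ)}=1-\frac{e_j(\cJ\setminus k)}{e_j(\cJ)}.
\]
By (\ref{eq:id2}), $\sum_{k\in\cJ}\beta_k^{(j)}=j$. The numbers $\nu_k=\beta_k^{(r)}-\beta_k^{(r-1)}$ therefore sum to $1$. By (\ref{eq:id1}) and Newton's inequalities,
\[
\nu_k=q_k\,\frac{e_{r-1}(\cJ\setminus k)^2-e_r(\cJ\setminus k)\,e_{r-2}(\cJ\setminus k)}{e_r(\cJ)\,e_{r-1}(\cJ)}\ge0.
\]
From (\ref{eq:main}) we have $\ell\beta_k^{(r)}=q_k(1-\beta_k^{(r-1)})$, which rearranges to $\beta_k^{(r)}=\theta_k(\ell)(1+\nu_k)$. Summing over $\cJ$,
\[
r\le\sum_{k\in\cJ}\theta_k(\ell)+\theta_2(\ell)=G(\ell)+\theta_2(\ell)-\theta_K(\ell).
\]
Moreover,
\[
\theta_2(\ell)-\theta_K(\ell)=\frac{q_2-q_K}{q_2+q_K+\ell+q_2q_K/\ell},
\]
and the denominator is at least $(\sqrt{q_2}+\sqrt{q_K})^2$. Combining these facts with (\ref{eq:total}) proves (\ref{eq:saving}).

\textit{Part (b).} We let nodes with small shares store very little, and carry their requests on top of the traffic of the other nodes. Take integers $p\ge2$, $u\ge1$ and a large integer $j$, and put
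\[
c=u+1-\frac1p,\quad h=j^2,\quad \alpha=\frac cj,\quad s=\frac c{ph}.
\]
The network has node $1$ and $h$ further \emph{large} nodes, all of weight $1$, and $p$ \emph{small} nodes of weight $s<1$. Shares are proportional to weights. We omit the normalizing factor, which multiplies all loads equally.

Node $1$ maps every file. A fraction $\alpha$ of the files is of type A. These files are mapped by all small nodes and are divided evenly among the $(h-j)$-subsets of the large nodes. The remaining files are of type B. They are mapped by all large nodes and by no small node.

Node $1$ forms two strings. The string $Z_{\rm A}$ consists of the multicasts (\ref{eq:xor}) that deliver the type A values to the large nodes, one for each $(h-j+1)$-subset. Its normalized length is
\[
\alpha\binom h{h-j+1}\Big/\binom h{h-j}=\frac{\alpha j}{h-j+1}.
\]
The string $Z_{\rm B}$ lists the type B values requested by the small nodes. Its normalized length is $ps(1-\alpha)<c/h$, so it is the shorter string. Node $1$ pads it with zeros and sends $Z_{\rm A}\oplus Z_{\rm B}$. Each small node can compute $Z_{\rm A}$, and each large node can compute $Z_{\rm B}$. All nodes therefore decode. With $r=h-u+1$, this design has
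\begin{equation}\label{eq:uneven}
L=\frac c{h-j+1},\qquad \bar r=r-1+\frac1p+\frac{cp}j,
\end{equation}
where the second expression is $1+h-\alpha j+\alpha p$.

To evaluate (\ref{eq:main}), group the terms by the number $d$ of small nodes they contain. With $\omega_d=\binom pds^d\binom h{u+d}$,
\[
e_{r-1}(\cJ)=\sum_{d=0}^p\omega_d,\qquad
e_r(\cJ)=\sum_{d=0}^p\frac{\omega_d\,(u+d)}{h-u-d+1}.
\]
Hence $hL^*(r)\ge u+\bar d$, where $\bar d=\sum_dd\,\omega_d/\sum_d\omega_d$. As $j\to\infty$,
\[
\frac{\omega_d}{\omega_0}\to\binom pdp^{-d}\prod_{i=1}^d\frac c{u+i}.
\]
As $u\to\infty$, these limits tend to $\binom pdp^{-d}$. Under those weights the mean of $d$ is $p/(p+1)$, which exceeds $1-1/p$. For each $p$ we can thus fix $u$ so that $\lim_{j\to\infty}\bar d>1-1/p$. Then
\[
\liminf_{j\to\infty}hL^*(r)>c=\lim_{j\to\infty}hL.
\]
Choose $p>1/\epsilon$, then $u$ as above, and then $j$ sufficiently large. By (\ref{eq:uneven}), $L<L^*(r)$ and $\bar r<r-1+\epsilon$. \hfill$\blacksquare$

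\begin{remark}
The same construction already gives a gain with $K=22$. Take $h=20$, $j=3$, $p=1$, $\alpha=1/2$ and $s=1/6$. Both strings have length $1/12$, and $\bar r=20$. In the same units, $L^*(20)=13/155>1/12$.
\end{remark}

\end{document}
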